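# Robust Alliances in Coalitional General Lotto Games: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players who face the same adversary can sometimes both profit when one hands part of their budget to the other. Hakobyan, Shah, and Marden determined when this remains possible in the coalitional General Lotto game if the adversary is fully informed, while the players know either the adversary's budget or each other's budgets only within a factor $1\pm\delta$, $0\le\delta<1$. In the second model, the recipient also infers a lower bound on the donor's budget from the offer. We give a short proof of both characterizations under their original hypotheses. The proof never solves for the adversary's best response. It asks whether the adversary could still afford their old force ratio against the donor after the transfer, and this reduces to one inequality that is linear in the transfer. Apart from the one-versus-one payoff formula, the argument is self-contained.

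## I. Introduction

Giving resources to an ally weakens the giver, but it also changes where a shared opponent chooses to fight. When the second effect outweighs the first, both allies benefit. The balance depends on budgets that the allies may know only roughly, so it is useful to have an explanation of it that is insensitive to their exact values. We therefore ask: **Is there one comparison that decides whether a gift pays off, whatever form the opponent's response takes?**

We study this question in the coalitional General Lotto game. Kovenock and Roberson [2] characterized its mutually beneficial budget transfers under complete information, and later work treated lossy transfers [4] and transfers of contests [5]. Hakobyan, Shah, and Marden [1] introduced uncertainty about budgets. For games that have a mutually beneficial transfer, their two main theorems say exactly how much uncertainty about the adversary, or about the ally, can be tolerated.

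To our knowledge, the proofs in [1] are the only earlier ones. They take from [2] a classification of the adversary's best responses into seven regimes, together with the complete-information characterization. They then use payoff derivatives regime by regime, track how an uncertainty interval crosses the boundary between regimes, and obtain a common transfer by a continuity argument.

Our contribution is a proof of both theorems that needs none of these steps. We work with the *force ratio* against a player, which is the adversary's allocation against that player divided by the player's budget. The adversary's first-order condition is a single inequality between the two force ratios. Combined with the budget constraint, it shows that the weaker player always gains from a gift. It also reduces the donor's decision to comparing a square root with a linear function, which we do by squaring. The result is one criterion for a rectangle of possible budgets, with an explicit transfer. Each theorem of [1] is the case in which the rectangle is a segment.

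Several ingredients come from earlier work. Comparing the adversary's marginal returns is the method of [2]. The complete-information condition is written with a minimum of two terms in [4, Theorem 1]. The reductions to the donor's payoff and to extreme budgets appear in [1], as do the quadratic equations behind the final thresholds. What we add is the comparison at a fixed force ratio, which replaces the analysis by regimes. The only result we use without proof is Theorem 1.

## II. Model

We follow the model and notation of [1].

### A. General Lotto Game

A Player with budget $X_P>0$ and an Adversary with budget $X_A>0$ simultaneously choose random nonnegative allocations to finitely many contests of total value $\phi$. Each agent's expected total allocation is at most their budget. A contest goes to the larger allocation, with ties going to the Player.

**Theorem 1** (Kovenock and Roberson [3]; see also Hart [6]). *The game has a Nash equilibrium. In every equilibrium the Player receives $\phi f(X_A/X_P)$ and the Adversary receives the remaining value, where*

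$$f(r)=\begin{cases}1-r/2, & 0\le r\le 1,\\ 1/(2r), & r\ge 1.\end{cases}\tag{1}$$

A Player who is not attacked receives $\phi f(0)=\phi$.

### B. Coalitional General Lotto Game

**Stage 0 (Initialization).** A game is a tuple $G=(\phi_1,\phi_2,X_1,X_2,X_A)\in\mathcal G=\mathbb R_{>0}^5$. Player $i\in\{1,2\}$ has budget $X_i$ and meets the Adversary on a separate set of contests of total value $\phi_i$. The other Player is denoted $-i$.

**Stage 1 (Alliance Formation).** A transfer $\tau\in(-X_2,X_1)$ changes the budgets to $\overline X_1=X_1-\tau$ and $\overline X_2=X_2+\tau$. We say that *Player 2 gives $s$* when $\tau=-s<0$.

**Stage 2 (Adversary Optimization).** The Adversary chooses $\overline X_{A,1},\overline X_{A,2}\ge0$, with sum at most $X_A$, to minimize

$$\phi_1 f(\overline X_{A,1}/\overline X_1)+\phi_2 f(\overline X_{A,2}/\overline X_2).\tag{2}$$

If there are several minimizers, one is fixed for each $(G,\tau)$. Our results hold for every such selection.

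**Stage 3 (Budget Allocation).** Player $i$ receives $U_i(G,\tau)=\phi_i f(\overline X_{A,i}/\overline X_i)$.

**Definition 1.** Player $i$ *gains* from $\tau$ in $G$ if $U_i(G,\tau)>U_i(G,0)$. A transfer from which both Players gain is *mutually beneficial*.

We call Player $i$ *weak* if $X_i/\phi_i<X_{-i}/\phi_{-i}$. As in [1], the two theorems are stated for the labeling in which

$$X_2/\phi_2\ge X_1/\phi_1.\tag{3}$$

## III. Results

Both theorems follow from one criterion. Define

$$a=\frac{\phi_1}{\phi_2},\qquad u=\Big(\frac{aX_1}{X_2}\Big)^{1/2},\qquad z=\frac{X_A}{X_2},\qquad h(u,z)=\min\{u^2+2u,\ 2uz-u^2\}.\tag{4}$$

Player 1 is weak exactly when $u<a$. With $\phi_1,\phi_2,X_2$ fixed, $u$ encodes Player 1's budget and $z$ encodes the Adversary's.

**Proposition 2.** *Fix $\phi_1,\phi_2,X_2$, and let $\mathcal B$ be the set of games with $(u,z)\in[u_-,u_+]\times[z_-,z_+]$, where $0<u_-\le u_+$ and $0<z_-\le z_+$. There is an $s\in(0,X_2)$ such that Player 2 gains from giving $s$ in every game of $\mathcal B$ if and only if*

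$$u_+<a,\qquad u_+<z_-,\qquad h(u_+,z_+)<a.\tag{5}$$

*When (5) holds, both Players gain in every game of $\mathcal B$ whenever*

$$0<s<\frac{X_2}{1+a}\Big(a-\max\{u_+^2/a,\ h(u_+,z_+)\}\Big).\tag{6}$$

The proof is in Appendices A and B.

Below, $\delta\in[0,1)$. For a budget $P\in\{X_1,X_2,X_A\}$, let $\mathcal G^P(G,\delta)$ be the set of games obtained from $G$ by replacing $P$ with some $P'\in[(1-\delta)P,(1+\delta)P]$. The Adversary always knows the game being played.

### A. Adversary Uncertainty

**Definition 2.** A mutually beneficial transfer of $G$ is *$\delta$-robust to Adversary uncertainty* if both Players gain from it in every game of $\mathcal G^{X_A}(G,\delta)$.

**Theorem 3** ([1, Theorem 3]). *Let $G$ satisfy (3) and have a mutually beneficial transfer. A transfer that is $\delta$-robust to Adversary uncertainty exists if and only if*

$$\delta<\begin{cases}\alpha_1, & X_2-X_1>2(\phi_2X_1X_2/\phi_1)^{1/2},\\ \min\{\alpha_1,\alpha_2\}, & \text{otherwise},\end{cases}\tag{7}$$

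*where*

$$\alpha_1=1-\frac1{X_A}\Big(\frac{\phi_1X_1X_2}{\phi_2}\Big)^{1/2},\qquad \alpha_2=\frac{X_1+X_2}{2X_A}\Big(\frac{\phi_1X_2}{\phi_2X_1}\Big)^{1/2}-1.$$

Appendix C obtains this by substituting into (5). The two lines of (7) come from the two terms of the minimum in $h$.

### B. Ally Uncertainty

In the second model, each Player is unsure of the other's budget. A recipient also infers from the offer that the donor's budget-to-valuation ratio will remain at least as large as their own. Player $i$ therefore considers the games

$$\mathcal G^{X_{-i}}(G,\delta,\tau)=\{G'\in\mathcal G^{X_{-i}}(G,\delta):\overline X{}'_{-i}\ge\ell_i\},\qquad \ell_i=\begin{cases}(1-\delta)X_{-i}, & (-1)^i\tau\le0,\\ (\phi_{-i}/\phi_i)\overline X_i, & \text{otherwise}.\end{cases}\tag{8}$$

**Definition 3.** A mutually beneficial transfer $\tau$ of $G$ is *$\delta$-robust to ally uncertainty* if each Player $i$ gains from it in every game of $\mathcal G^{X_{-i}}(G,\delta,\tau)$.

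**Theorem 4** ([1, Theorem 5]). *Let $G$ satisfy (3) and have a mutually beneficial transfer. A transfer that is $\delta$-robust to ally uncertainty exists if and only if*

$$\delta<\begin{cases}\min\{\beta_1,\beta_2,\beta_4\}, & X_A\le\beta_5X_2,\\ \min\{\beta_1,\beta_2,\beta_6\}, & \text{otherwise},\end{cases}\tag{9}$$

*where*

$$\beta_1=\frac{\phi_1X_2}{\phi_2X_1}-1,\qquad \beta_2=\frac{\phi_2X_A^2}{\phi_1X_1X_2}-1,\qquad \beta_3=(\beta_2+1)^{1/2}-\Big(\beta_2+1-\frac{X_2}{X_1}\Big)^{1/2},$$

$$\beta_4=\begin{cases}\beta_3^2-1, & X_A\ge X_2(\phi_1/\phi_2)^{1/2},\\ +\infty, & \text{otherwise},\end{cases}\qquad \beta_5=\Big(1+\frac{\phi_1}{\phi_2}\Big)^{1/2},\qquad \beta_6=\frac{(\beta_5-1)X_2}{(\beta_5+1)X_1}-1.$$

The proof is in Appendix D. The positive-measure statements [1, Corollaries 4 and 6] can now be proved together.

**Corollary 5.** *For each $\delta\in[0,1)$, there is a nonempty open set of games in which a single transfer is $\delta$-robust to both kinds of uncertainty. In particular, such games have positive measure.*

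*Proof.* Given $G$, take $u_\pm=(1\pm\delta)^{1/2}u$ and $z_\pm=(1\pm\delta)z$. Then (5) consists of strict inequalities between continuous functions of $G$, so it defines an open set. This set is nonempty because $u_+\to0$ and $h(u_+,z_+)\to0$ as $X_1\to0$. For $G$ in this set, a transfer satisfying (6) benefits both Players throughout $\mathcal B$, which contains $\mathcal G^{X_A}(G,\delta)$ and $\mathcal G^{X_1}(G,\delta)$. Player 1's requirement in Definition 3 holds automatically, by Step 1 of Appendix D. ∎

## IV. Conclusion

Both robustness theorems of [1] follow from asking whether the Adversary can keep their force ratio against the donor after a transfer. The answer has the same form in every regime of the best response. It also provides an explicit range of robust transfers and covers simultaneous uncertainty about the recipient's and the Adversary's budgets. Whether a similar comparison works for more than two allies is a natural next question.

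## Appendix

### A. Adversary's Best Response

Let $r_i=X_{A,i}/X_i$ be the force ratios in any best response to the budgets $(X_1,X_2)$. Bars denote the corresponding quantities after a transfer. Since $f$ is strictly decreasing, **Player $i$ gains exactly when $\overline r_i<r_i$.** Put

$$\hat r=\max\{1,r\},\qquad \rho=(aX_2/X_1)^{1/2},\qquad Y=\rho X_1=(aX_1X_2)^{1/2}=uX_2.$$

Player 1 is weak exactly when $\rho>1$.

**Lemma 6.** *Every best response satisfies $r_1X_1+r_2X_2=X_A$ and*

$$r_1\le\rho\,\hat r_2,\quad\text{with equality if }\rho>1\text{ and }r_2>0.\tag{10}$$

*Proof.* The Adversary spends everything because $f$ is strictly decreasing. As $f'(r)=-1/(2\hat r^2)$, the Adversary's marginal return against Player $i$ is $\phi_i/(2X_i\hat r_i^2)$. The marginal return against Player 1 is thus $(\rho\hat r_2/\hat r_1)^2$ times that against Player 2.

If $r_1>0$, optimality requires this factor to be at least 1, so $r_1\le\hat r_1\le\rho\hat r_2$. If $r_1=0$, the inequality is trivial. If $r_2>0$, the factor is at most 1, so $\hat r_1\ge\rho\hat r_2$. When also $\rho>1$, this forces $\hat r_1>1$, and hence $r_1=\hat r_1\ge\rho\hat r_2$. ∎

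Define the strictly increasing function $N(r)=rX_2+\hat rY$ on $[0,\infty)$. Substituting (10) into the budget constraint gives

$$X_A\le N(r_2),\quad\text{with equality if }\rho>1\text{ and }r_2>0.\tag{11}$$

When Player 1 is weak, $N(r)$ is the budget at which the Adversary chooses force ratio $r>0$ against Player 2.

### B. Results for the Nominal Game

**Lemma 7.** *In any game, and for any choice of best responses:*

*(i) A weak Player gains from receiving any positive amount.*

*(ii) If a donor gains, then the recipient was weak before the transfer, and so gains too.*

*Proof.* (i) By symmetry, let Player 1 be weak and let Player 2 give $s$. If $r_2=0$, then $\overline r_1\le X_A/\overline X_1<X_A/X_1=r_1$.

If $r_2>0$, then $r_1=\rho\hat r_2>r_2$ by (10). Suppose that $\overline r_1\ge r_1$. Applying (10) after the transfer gives

$$\overline\rho\max\{1,\overline r_2\}\ge\overline r_1\ge r_1=\rho\max\{1,r_2\}.$$

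Since $\overline\rho<\rho$, it follows that $\overline r_2>r_2$. This is more than the Adversary can afford:

$$X_A=\overline r_1\overline X_1+\overline r_2\overline X_2>r_1(X_1+s)+r_2(X_2-s)=X_A+(r_1-r_2)s>X_A.$$

(ii) If the recipient was not weak before the transfer, then the donor is weak after it. By (i), the donor would gain from getting the amount back, so the donor lost by giving it. ∎

**Lemma 8.** *In any game, let Player 2 give $s\in(0,X_2)$.*

*(i) If Player 2 gains, then $u<a$, $u<z$, and $h(u,z)<a$.*

*(ii) If $u<z$ and $(1+a)s/X_2<a-\max\{u^2/a,\ h(u,z)\}$, then Player 2 gains.*

*Proof.* Under either hypothesis we have $\rho>1$ (that is, $u<a$) and $r_2>0$. In (i), this follows from Lemma 7(ii) and $r_2>\overline r_2\ge0$. In (ii), the bound on $s$ gives $u^2/a<a$, while $r_2=0$ would give $X_A\le N(0)=Y$, contrary to $u<z$.

Hence $X_A=N(r_2)$, that is, $z=r_2+\hat r_2u$. In particular, $u<z$. Moreover, $z-u$ equals $r_2$ if $r_2\le1$ and exceeds 1 otherwise. Therefore

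$$m:=r_2/\hat r_2=\min\{1,r_2\}=\min\{1,z-u\},\qquad h(u,z)=u^2+2um.$$

Now compute the cost of keeping the old force ratio $r_2$ after the transfer:

$$\overline N(r_2)-X_A=\overline N(r_2)-N(r_2)=\hat r_2\,(\overline Y-Y-ms).$$

Since $\overline Y$ and $Y+ms$ are positive, this has the same sign as

$$\overline Y^2-(Y+ms)^2=s\big[X_2\big(a-h(u,z)\big)-(a+m^2)s\big].\tag{12}$$

Here we used $\overline Y^2=a(X_1+s)(X_2-s)$, $Y=uX_2$, and $aX_1=u^2X_2$.

(i) If $\overline r_2<r_2$, then (11) gives $X_A\le\overline N(\overline r_2)<\overline N(r_2)$. So (12) is positive, which forces $h(u,z)<a$.

(ii) Since $m\le1$, the bound on $s$ makes (12) positive, so $\overline N(r_2)>X_A$. The bound also gives $(1+a)s<aX_2-X_1$, which says that $\overline\rho>1$. If we had $\overline r_2\ge r_2>0$, the equality case of (11) would give $X_A=\overline N(\overline r_2)\ge\overline N(r_2)>X_A$. Hence $\overline r_2<r_2$. ∎

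*Proof of Proposition 2.* For necessity, apply Lemma 8(i) at the corners $(u_+,z_-)$ and $(u_+,z_+)$.

Conversely, assume (5). The interval (6) is then nonempty and lies in $(0,X_2)$. Both terms in $h$ are nondecreasing in $z$ and increasing in $u$ on $[0,z]$. Every game of $\mathcal B$ therefore satisfies $u\le u_+<z$ and

$$h(u,z)\le h(u_+,z)\le h(u_+,z_+).$$

For $s$ as in (6), Player 2 gains by Lemma 8(ii), and Player 1 gains by Lemma 7(ii). ∎

### C. Proofs for Adversary Uncertainty

*Proof of Theorem 3.* By (3), Player 2 is not weak. Lemma 7(ii) then shows that every mutually beneficial transfer of $G$ is given by Player 2, and that $u<a$.

The set $\mathcal G^{X_A}(G,\delta)$ is the rectangle with $u_\pm=u$ and $z_\pm=(1\pm\delta)z$, and it contains $G$. By Proposition 2, a robust transfer exists if and only if $u<(1-\delta)z$ and at least one term of $h(u,(1+\delta)z)$ is less than $a$. Substituting (4),

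$$\begin{aligned}
u<(1-\delta)z&\iff\delta<\alpha_1,\\
u^2+2u<a&\iff X_2-X_1>2(X_1X_2/a)^{1/2},\\
2u(1+\delta)z-u^2<a&\iff\delta<\frac{a+u^2}{2uz}-1=\alpha_2.
\end{aligned}$$

Requiring the first of these together with at least one of the other two is exactly (7). ∎

### D. Proofs for Ally Uncertainty

*Proof of Theorem 4.* As in Appendix C, only transfers in which Player 2 gives some $s>0$ need to be considered.

*Step 1 (reduction to a rectangle).* Every game in Player 1's set (8) satisfies $(X_2'-s)/\phi_2\ge(X_1+s)/\phi_1$. In such a game the transfer is feasible and Player 1 is weak beforehand, so Player 1 gains by Lemma 7(i).

Player 2's set is all of $\mathcal G^{X_1}(G,\delta)$, because $X_1'+s\ge(1-\delta)X_1$ always holds. This is the rectangle with $u_\pm=(1\pm\delta)^{1/2}u$ and $z_\pm=z$, and it contains $G$. Writing $v=(1+\delta)^{1/2}u$, Proposition 2 shows that a robust transfer exists if and only if

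$$v<a,\qquad v<z,\qquad h(v,z)<a.\tag{13}$$

*Step 2 (solving for $\delta$).* Given $v<z$, completing the squares yields

$$v^2+2v<a\iff v<\beta_5-1,\qquad\quad 2vz-v^2<a\iff v<\theta(z),$$

where

$$\theta(z)=z-(z^2-a)^{1/2}=\frac{a}{z+(z^2-a)^{1/2}}\quad\text{if }z^2\ge a,\qquad \theta(z)=+\infty\quad\text{otherwise}.$$

Thus (13) says that $v$ is less than each of $a$, $z$, and $\max\{\theta(z),\beta_5-1\}$. The function $\theta$ is nonincreasing and $\theta(\beta_5)=\beta_5-1$. So the maximum equals $\theta(z)$ when $X_A\le\beta_5X_2$, and equals $\beta_5-1$ otherwise.

Finally, for $c\in(0,+\infty]$, the inequality $v<c$ is equivalent to $\delta<(c/u)^2-1$. Since $u^2=aX_1/X_2$ and $a=\beta_5^2-1$, the values $c=a,\ z,\ \theta(z),\ \beta_5-1$ give the thresholds $\beta_1,\ \beta_2,\ \beta_4,\ \beta_6$, respectively. This is (9). ∎

## References

[1] E. Hakobyan, V. Shah, and J. R. Marden, "Forming alliances in the fog of war: A General Lotto perspective," arXiv:2610.00608, 2026.

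[2] D. Kovenock and B. Roberson, "Coalitional Colonel Blotto games with application to the economics of alliances," *Journal of Public Economic Theory*, vol. 14, no. 4, pp. 653–676, 2012.

[3] D. Kovenock and B. Roberson, "Generalizations of the General Lotto and Colonel Blotto games," *Economic Theory*, vol. 71, pp. 997–1032, 2021.

[4] V. Shah, K. Paarporn, and J. R. Marden, "Inefficient alliance formation in coalitional Blotto games," arXiv:2409.06899, 2024.

[5] V. Shah and J. R. Marden, "Alliance mechanisms in General Lotto games," arXiv:2601.21319, 2026.

[6] S. Hart, "Discrete Colonel Blotto and General Lotto games," *International Journal of Game Theory*, vol. 36, no. 3–4, pp. 441–460, 2008.
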